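\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kinf}{\mathcal{K}_\infty}

\begin{document}

\title{Prescribing and Removing the Dwell Time in Cooperative Global Robust
Stabilization of a Class of Nonlinear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uncertain nonlinear agents with unity relative degree, known control
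directions and input-to-state stable internal dynamics. Each agent measures one
entry of $H_{\sigma(t)}e$, where $e$ collects the outputs and $H_{\sigma(t)}$
switches among finitely many $\mathcal M$ matrices. Liu and Huang stabilized
such systems when the average dwell time exceeds a threshold produced by their
design. We show, under weaker assumptions on the agents, that any average dwell
time $\tau_d>0$ can be prescribed. If the matrices satisfy a linear feasibility
condition, called blockwise dominance, then one static law works for all
measurable switching signals. The laws are continuous, and they are smooth under
the hypotheses of Liu and Huang. The condition is sharp for $C^1$ static laws
when the input gains may vary in time: if it fails, there is a plant that
requires feedback slopes of order $1/\tau_d$. It holds for every family of
digraphs rooted at a leader. Under the usual internal model assumptions, one
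controller therefore achieves cooperative global robust output regulation under
arbitrary switching among all such unweighted digraphs on a given node set.
\end{abstract}

\noindent{\em Key words:} Cooperative control, global robust stabilization,
arbitrary switching, average dwell time, $\mathcal M$ matrices.

\section{Introduction}

The subject of this paper is the multi-agent system
\begin{equation}\label{plant}
\begin{split}
\dot Z_i&=F_i(Z_i,e_i,d(t)),\\
\dot e_i&=G_i(Z_i,e_i,d(t))+b_i(t)\bar u_i,\qquad i=1,\dots,N,
\end{split}
\end{equation}
in which agent $i$ has internal state $Z_i\in\R^{n_i}$, output $e_i\in\R$ and
input $\bar u_i\in\R$. The functions $d$ and $b_i$ are unknown and measurable.
They satisfy $d(t)\in\mathbb D$ and $0<b_m\le b_i(t)\le b_M$, where the compact
set $\mathbb D\subset\R^{n_d}$ and the bounds $b_m,b_M$ are known. (A gain of
known negative sign is handled by reversing the input.) The functions $F_i$ and
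$G_i$ are continuous and vanish when $(Z_i,e_i)=0$. Their growth is not
restricted. Solutions are taken in the sense of Carath\'eodory. Where they are
not unique, our statements refer to all of them.

Let $H_p=[h^p_{ij}]\in\R^{N\times N}$, $p\in\mathcal P=\{1,\dots,n_0\}$, be
$\mathcal M$ matrices, that is, matrices with nonpositive off-diagonal entries
and spectrum in the open right half plane. Write $S_{all}$ for the set of
measurable signals $\sigma:[0,\infty)\to\mathcal P$. For $\tau_d>0$ and
$N_0\ge1$, write $S_{ave}[\tau_d,N_0]$ for the set of right-continuous piecewise
constant signals whose number $N_\sigma(s,t)$ of switches in $[s,t]$ is at most
$N_0+(t-s)/\tau_d$ for all $s\le t$ \cite{HM}. The only measurement available to
agent $i$ is its virtual output
\begin{equation}\label{ev}
e_{vi}=(H_{\sigma(t)}e)_i,\qquad e=\col(e_1,\dots,e_N).
\end{equation}
We look for static laws
\begin{equation}\label{law}
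\bar u_i=k_i(e_{vi}),\qquad i=1,\dots,N,
\end{equation}
with $k_i$ continuous and $k_i(0)=0$. Put $Z=\col(Z_1,\dots,Z_N)$ and
$x_c=\col(Z,e)$.

\begin{Problem}\label{P1}
For a prescribed set $\mathcal S\subseteq S_{all}$, find a law \eqref{law} that
makes the origin uniformly globally asymptotically stable over $\mathcal S$.
This means that, for all admissible $d$, $b_i$ and all $\sigma\in\mathcal S$,
every maximal solution is defined on $[0,\infty)$ and satisfies
$\|x_c(t)\|\le\alpha_c(\|x_c(0)\|)$ with one function $\alpha_c\in\Kinf$, and
that $x_c(t)\to0$ uniformly in $d$, $b_i$, $\sigma$ and bounded initial states.
\end{Problem}

For smooth agents with constant $b_i$, the case of one symmetric matrix was
treated in \cite{DH}. Switching among symmetric matrices was treated in
\cite{LH15a} under a growth condition. Liu and Huang \cite[Theorem 3.1]{LH}
removed both the symmetry and the growth condition, and theirs is the strongest
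result we know for this problem. It gives stability over $S_{ave}[\tau_d,N_0]$
for $\tau_d>(\ln\mu_0)/\lambda_0$. Here $\lambda_0$ is a decay rate of the
internal dynamics, and $\mu_0$ is the supremum of a ratio of two comparison
functions that depend on the controller. So the threshold is an outcome of the
design and cannot be chosen. The proof there also does not verify that the
supremum is finite. Other work on switching networks, reviewed in
Section~\ref{Application}, restricts the nonlinearities or gives the agents more
information than \eqref{ev}.

Assuming that the internal dynamics are input-to-state stable (ISS), we prove
the following.
\begin{enumerate}
\item For any $\mathcal M$ matrices, Problem~\ref{P1} is solvable over
$S_{ave}[\tau_d,N_0]$ for \emph{every} prescribed $\tau_d>0$ and $N_0$. The
dwell time enters the law only through a linear term of slope proportional to
$1/\tau_d$ (Theorem~\ref{T1}(i)).
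\item If the family $\{H_p\}$ is blockwise dominant (Definition~\ref{D1}), the
problem is solvable over $S_{all}$ (Theorem~\ref{T1}(ii)). This covers all
families arising from digraphs rooted at a leader, and hence the whole
application in \cite{LH}.
\item If the family is not blockwise dominant, there is a plant for which $C^1$
laws need a slope of order $1/\tau_d$, so that none works over $S_{all}$
(Theorem~\ref{T2}). This converse uses either time-varying input gains, or
constant gains together with a rescaling of the rows of each $H_p$.
\end{enumerate}
The laws in 1 and 2 are continuous. Under the hypotheses of \cite{LH} they are
smooth and have the same form as there.

The main difficulty lies in item 2. The Lyapunov functions of \cite{LH} are
built from $H_pe$ and jump at every switch. The function $\max_i|e_i|$ does not
jump, but on a digraph it need not decrease strictly, so it cannot absorb the
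terms $G_i$. We use instead a nested family of polytopes, adapted to the
feedback function, on whose faces the feedback points strictly inward in every
mode.

{\bf Notation.} $\|\cdot\|$ is the maximum norm or the matrix norm it induces,
and $\|x\|_{[s,t]}$ is the essential supremum of $\|x(\cdot)\|$ on $[s,t]$.
Inequalities between vectors are entrywise, and $\one=\col(1,\dots,1)$. For an
index set $J$, $A[J]$ is the principal submatrix of $A$ and $x_J$ is the
subvector of $x$. The $n$-th iterate of a map $T$ is $T^n$.

\section{Preliminaries}\label{Preliminary}

The lemmas of this section concern the perturbed network
\begin{equation}\label{net}
\dot e_i=\delta_i(t)-b_i(t)\,\kappa\big((H_{\sigma(t)}e)_i\big),\qquad
i=1,\dots,N,
\end{equation}
where $\delta$ is measurable and locally bounded. We aim at the estimate
\begin{equation}\label{est}
\|e(t)\|\le\max\Big\{\alpha(\|e(s)\|)\exp(s-t),\
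C\kappa^{-1}\big(C\|\delta\|_{[s,t]}\big)\Big\},\qquad s\le t,
\end{equation}
with $\alpha\in\Kinf$. The constant $C$ must not depend on $\kappa$, since
$\kappa$ will be chosen afterwards to dominate the plant.

We use the following facts from \cite[Section 2.5]{HJ}. If $A$ is an
$\mathcal M$ matrix, then $A^{-1}$ has nonnegative entries. Every principal
submatrix of $A$ is an $\mathcal M$ matrix, and so is $DA$ for every positive
diagonal $D$. There is a positive diagonal $X$ for which $XA+A^TX$ is positive
definite.

Let $\mathcal F$ be the set of odd, continuous, strictly increasing functions
$\kappa:\R\to\R$ such that $\kappa(s)/s$ is nonincreasing on $(0,1]$ and
nondecreasing on $[1,\infty)$. The set $\mathcal F$ contains the increasing
linear functions and is closed under addition. Its members satisfy
\begin{equation}\label{lin}
\kappa(s)\ge\kappa(1)s,\qquad s\ge0.
\end{equation}

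\begin{Lemma}\label{L1}
(i) For any $\psi\in\Kinf$ and $C>0$ there is $\kappa\in\mathcal F$ with
$\kappa(1)\ge C$ and $\kappa\ge\psi$ on $[0,\infty)$. If $\psi(s)=O(s)$ as
$s\to0^+$, one can take $\kappa(s)=\rho(s)s$ with $\rho$ smooth and positive.

(ii) Let $\kappa\in\mathcal F$, let $\Gamma,L\ge1$, and let $n\ge0$ be an
integer. Put $T(s)=\kappa^{-1}(\Gamma\kappa(Ls))$ and $\Lambda=(\Gamma L)^n$.
Then $\kappa(T^n(s)/\Lambda)\le\Lambda\kappa(s)$ for all $s>0$.
\end{Lemma}

\begin{Proof}
Part (i): For $s>0$ let
\[
\kappa(s)=Cs+s\max\{\psi(t)/t:\ \min\{s,1\}\le t\le\max\{s,1\}\}.
\]
The ratio $\kappa(s)/s$ is continuous and has the required monotonicity. For
$s\le1$ the second term equals $\max_{0<t\le1}\psi(t)\min\{1,s/t\}$. This is
nondecreasing in $s$ and at most $\max\{\psi(\sqrt s),\sqrt s\,\psi(1)\}$, which
tends to zero with $s$. So the odd extension of $\kappa$ has the stated
properties.

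If $\psi(s)=O(s)$, the function $C+\sup_{0<t\le s}\psi(t)/t$ is finite and
nondecreasing for $s>0$. Let $\rho$ be a smooth even majorant of it that is
constant on $[-1,1]$ and nondecreasing on $[0,\infty)$, and take
$\kappa(s)=\rho(s)s$.

Part (ii): Let $\Phi(s)=\kappa(s)/\kappa(1)$ for $0<s\le1$ and $\Phi(s)=s$ for
$s\ge1$. Then $\Phi$ is increasing, $\Phi(s)\ge s$, and both $\Phi(s)/s$ and
$\Phi(s)/\kappa(s)$ are nonincreasing on $(0,\infty)$. Since $T(s)\ge Ls\ge s$,
\[
\Phi(T(s))\le\Gamma\Phi(Ls)\le\Gamma L\,\Phi(s).
\]
Hence $t=T^n(s)$ satisfies $t\le\Phi(t)\le\Lambda\Phi(s)$. If $s\ge1$, then
$t/\Lambda\le s$ and the claim follows. If $s<1$, then $t/\Lambda\le\Phi(s)<1$,
so
$\kappa(t/\Lambda)=\kappa(1)\Phi(t/\Lambda)\le\kappa(1)\Phi(t)\le\Lambda\kappa(s)$.
\end{Proof}

The next lemma applies the average dwell time argument of \cite{HM} to weighted
maximum norms. Their jumps at switching instants do not depend on $\kappa$.

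\begin{Lemma}\label{L2}
There is $C\ge1$, depending only on $\{H_p\}$, $b_m$ and $N_0$, with the
following property. For every $\tau_d>0$ and every $\kappa\in\mathcal F$ with
$\kappa(1)\ge C(1+1/\tau_d)$, there is $\alpha\in\Kinf$ such that all solutions
of \eqref{net} with $\sigma\in S_{ave}[\tau_d,N_0]$ satisfy \eqref{est}.
\end{Lemma}

\begin{Proof}
The vectors $\nu^p=H_p^{-1}\one$ are positive. Let $\underline\nu$ and $\bar\nu$
be the smallest and the largest of all their entries, let
$\mu=\bar\nu/\underline\nu$, and let $V_p(e)=\max_i|e_i|/\nu_i^p$. Then
$\|e\|/\bar\nu\le V_p(e)\le\|e\|/\underline\nu$, so $V_{p'}\le\mu V_p$ for all
$p,p'$. If $e\ne0$ and the index $i$ attains the maximum in $V_p(e)$, then
\begin{equation}\label{maxrow}
\sgn(e_i)(H_pe)_i\ge V_p(e)\,(H_p\nu^p)_i=V_p(e).
\end{equation}
Take
$C=\max\{1,\ \bar\nu\mu^{N_0},\ 2/b_m,\ 2\bar\nu(1+\ln\mu)/b_m\}$.

Fix $s<t$ and put $\Delta=\|\delta\|_{[s,t]}$, $r_*=\kappa^{-1}(2\Delta/b_m)$
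and $V=V_{\sigma(\cdot)}(e(\cdot))$. On an interval where $\sigma=p$, the
function $V$ is absolutely continuous. Wherever $V>0$ and both $V$ and $e$ are
differentiable, we have $\dot V=\sgn(e_i)\dot e_i/\nu^p_i$ for a maximizing
index $i$, because $V-|e_i|/\nu_i^p$ has a minimum at that time. By
\eqref{maxrow} and \eqref{lin}, at almost all times where $V>r_*$,
\[
\dot V\le\frac{\Delta-b_m\kappa(V)}{\nu_i^p}\le-\lambda V,\qquad
\lambda=\frac{b_m\kappa(1)}{2\bar\nu}\ge1+\frac{\ln\mu}{\tau_d}.
\]
Thus $V(t'')\le\max\{V(t')\exp(-\lambda(t''-t')),r_*\}$ for $t'\le t''$ between
consecutive switches, while each switch multiplies $V$ by at most $\mu$. For
every $t'\le t$,
\[
\mu^{N_\sigma(t',t)}\exp(-\lambda(t-t'))\le\mu^{N_0}\exp(t'-t).
\]
Iterating over the switches in $[s,t]$ therefore gives
$V(t)\le\mu^{N_0}\max\{V(s)\exp(s-t),r_*\}$. This implies \eqref{est} with
$\alpha(a)=\mu^{N_0+1}a$.
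\end{Proof}

To treat arbitrary switching, form the digraph on $\{1,\dots,N\}$ with an edge
from $j$ to $i\ne j$ whenever $h^p_{ij}\ne0$ for some $p$. Call its strongly
connected components \emph{blocks}. We number the agents so that each block
consists of consecutive integers and $h^p_{ij}=0$ whenever $j$ lies in a later
block than $i$.

\begin{Definition}\label{D1}
The family $\{H_p\}$ is blockwise dominant if, for each block $\mathcal B$,
there is a vector $\nu_{\mathcal B}$ such that
\begin{equation}\label{dom}
\nu_{\mathcal B}\ge\one,\qquad H_p[\mathcal B]\,\nu_{\mathcal B}\ge0\quad
\text{for all }p\in\mathcal P.
\end{equation}
\end{Definition}

\begin{Remark}\label{Rrow}
Condition \eqref{dom} can be checked by linear programming. It holds with
$\nu_{\mathcal B}=\one$ if every $H_p$ has nonnegative row sums. The
inequalities are not required to be strict, which is essential for digraphs; see
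Example~\ref{E1}.
\end{Remark}

\begin{Lemma}\label{L3}
Let $\{H_p\}$ be blockwise dominant. There is $C\ge1$, depending only on
$\{H_p\}$, $b_m$ and $b_M$, with the following property. For every
$\kappa\in\mathcal F$ with $\kappa(1)\ge C$, there is $\alpha\in\Kinf$ such that
all solutions of \eqref{net} with $\sigma\in S_{all}$ satisfy \eqref{est}.
\end{Lemma}

\begin{Proof}
\emph{Step 1: the polytopes.} Stack the vectors in \eqref{dom} into
$\nu\in\R^N$. Call a nonempty set $J$ \emph{admissible} if it lies within one
block. For such $J$ we have $H_p[J]\nu_J\ge0$, since only nonpositive terms are
dropped from \eqref{dom}. Also $H_p[J]\nu_J\ne0$, since $H_p[J]$ is nonsingular.
Multiplying $\nu$ by a large constant, we may assume that
\begin{equation}\label{cut}
H_p[J]\nu_J\ge0,\qquad \max_{i\in J}(H_p[J]\nu_J)_i\ge2
\end{equation}
for all $p$ and all admissible $J$. Define
\begin{gather*}
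\bar\nu=\|\nu\|,\qquad
L=2\max\Big\{1,\ \max_{p,i}\sum_{j\ne i}|h^p_{ij}|\nu_j\Big\},\qquad
\Gamma=\frac{2N\bar\nu b_M}{b_m},\\
\Lambda=(\Gamma L)^{N-1},\qquad
C=\max\Big\{2\bar\nu\Lambda,\ \frac{12N\bar\nu\Lambda^2}{b_m}\Big\}.
\end{gather*}
None of these constants involves $\kappa$.

Now let $\kappa\in\mathcal F$ with $\kappa(1)\ge C$, and define the $\Kinf$
functions
\[
T(s)=\kappa^{-1}(\Gamma\kappa(Ls)),\qquad \Sigma(s)=\sum_{l=0}^{N-1}T^l(s),\qquad
\epsilon_l(r)=T^{l-1}(\Sigma^{-1}(r)),\quad l=1,\dots,N.
\]
We often omit the argument $r$. By construction, $\epsilon_1+\dots+\epsilon_N=r$
and $\epsilon_{l+1}=T(\epsilon_l)\ge2\epsilon_l$. Put
$\zeta_l=\frac L2\sum_{j<l}\epsilon_j$. Then $\zeta_1=0$ and
$\zeta_l\le L\epsilon_{l-1}$ for $l\ge2$, so
\begin{equation}\label{sep}
\zeta_l\le\epsilon_l,\qquad \kappa(\zeta_l)\le\kappa(\epsilon_l)/\Gamma.
\end{equation}
Since $\epsilon_N\ge r/2$, Lemma~\ref{L1}(ii) with $n=N-1$ gives
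\begin{equation}\label{low}
\kappa(\epsilon_1)\ge\Lambda^{-1}\kappa\big(r/(2\Lambda)\big).
\end{equation}

For a block $\mathcal B=\{o+1,\dots,o+n\}$ and a nonempty
$J\subseteq\mathcal B$, set
\[
\theta_k=\sum_{l=o+k}^{o+n}\epsilon_l\quad(k=1,\dots,n),\qquad
\phi_J(r)=\theta_1+\dots+\theta_{|J|}.
\]
Each $\phi_J$ is a combination of the increasing functions $\epsilon_l$ with
coefficients in $[0,N]$. As these functions sum to $r$, $\phi_J$ is increasing
and Lipschitz with constant $N$. With $\xi_i=|e_i|/\nu_i$, define
\[
\Omega(r)=\Big\{e\in\R^N:\ \sum_{i\in J}\xi_i\le\phi_J(r)\ \text{ for all
admissible }J\Big\}.
\]
The constraints for singletons show that $\|e\|\le\bar\nu r$ on $\Omega(r)$.
Since $\phi_J\ge|J|\epsilon_1$, all constraints hold strictly when
$r>\Sigma(\|e\|)$.

\emph{Step 2: the feedback points inward on every face.} Let $r>0$ and
$e\in\Omega(r)$, and suppose that the constraint for $J$ holds with equality. We
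claim that $e_i\ne0$ for all $i\in J$, and that
\begin{equation}\label{face}
\sum_{i\in J}\frac{b_i}{\nu_i}\sgn(e_i)\,\kappa\big((H_pe)_i\big)\ \ge\
W(r):=\frac{b_m}{2\bar\nu\Lambda}\,\kappa\Big(\frac r{2\Lambda}\Big)
\end{equation}
for all $p\in\mathcal P$ and all $b\in[b_m,b_M]^N$.

Let $\mathcal B=\{o+1,\dots,o+n\}$ be the block containing $J$, and let $k=|J|$
and $l=o+k$. Use the constraints for singletons, and compare the equality for
$J$ with the constraints for $J\setminus\{i\}$ (if $k>1$) and for $J\cup\{j\}$.
This gives
\[
\theta_k\le\xi_i\le\theta_1\ \ (i\in J),\qquad
\xi_j\le\theta_{k+1}\ \ (j\in\mathcal B\setminus J),\qquad
\xi_j\le\epsilon_1+\dots+\epsilon_o\ \ (j\le o).
\]
Fix $i\in J$. Then $\xi_i\ge\epsilon_l>0$, and
\[
\xi_i-\xi_j\ge\epsilon_l\ \ (j\in\mathcal B\setminus J),\qquad
\xi_i-\xi_j\ge-\frac{2\zeta_l}{L}\ \ (j\in J),\qquad
\xi_j\le\frac{2\zeta_l}{L}\ \ (j\le o).
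\]
Put $a_{ij}=|h^p_{ij}|\nu_j$ for $j\ne i$, and
$c_i=(H_p[\mathcal B]\nu_{\mathcal B})_i\ge0$. Then $\sum_{j\ne i}a_{ij}\le L/2$
and $c_i+\sum_{j\in\mathcal B\setminus J}a_{ij}=(H_p[J]\nu_J)_i$. Hence
\begin{align*}
\sgn(e_i)(H_pe)_i&\ge h^p_{ii}\nu_i\xi_i-\sum_{j\ne i}a_{ij}\xi_j\\
&=c_i\xi_i+\sum_{j\in\mathcal B\setminus\{i\}}a_{ij}(\xi_i-\xi_j)
-\sum_{j\le o}a_{ij}\xi_j\\
&\ge\epsilon_l\,(H_p[J]\nu_J)_i-\zeta_l.
\end{align*}
By \eqref{cut} and \eqref{sep}, this is at least $-\zeta_l$ for every $i\in J$,
and at least $\epsilon_l$ for some $i\in J$. Since $\kappa$ is odd and
increasing and $1\le\nu_i\le\bar\nu$, the left side of \eqref{face} is at least
\[
\frac{b_m}{\bar\nu}\kappa(\epsilon_l)-Nb_M\kappa(\zeta_l)
\ge\Big(\frac{b_m}{\bar\nu}-\frac{Nb_M}{\Gamma}\Big)\kappa(\epsilon_l)
=\frac{b_m}{2\bar\nu}\kappa(\epsilon_l).
\]
Now \eqref{face} follows from $\epsilon_l\ge\epsilon_1$ and \eqref{low}.

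\emph{Step 3: a shrinking polytope contains the solution.} Consider a solution
on $[s,t_1]$. Let $\Delta=\|\delta\|_{[s,t_1]}$, choose $r_0>\Sigma(\|e(s)\|)$,
and put
\[
r_*=2\Lambda\,\kappa^{-1}\Big(\frac{6N\bar\nu\Lambda\Delta}{b_m}\Big),\qquad
r(t)=\max\{r_0\exp(s-t),\,r_*\}.
\]
We have $W(r_*)=3N\Delta$. By \eqref{lin} and $\kappa(1)\ge C$, we also have
$W(r)\ge3Nr$ for all $r\ge0$. Therefore
\begin{equation}\label{margin}
N\Delta+Nr(t)\le\tfrac23W(r(t)).
\end{equation}

The functions $E_J(t)=\sum_{i\in J}\xi_i(t)-\phi_J(r(t))$ are absolutely
continuous and negative at $t=s$. Suppose that $t^*\in(s,t_1]$ is the first time
at which one of them, say $E_J$, vanishes. Step 2 applies to $e(t^*)$ and $J$.
In particular, the $e_i$ with $i\in J$ keep their signs near $t^*$. Since
$|\dot r|\le r$, for almost all $t<t^*$ close to $t^*$,
\[
\dot E_J(t)\le N\Delta+Nr(t)-\min_{p\in\mathcal P,\ b\in[b_m,b_M]^N}\
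\sum_{i\in J}\frac{b_i}{\nu_i}\sgn(e_i(t^*))\,\kappa\big((H_pe(t))_i\big).
\]
The right side is continuous in $t$, and it is negative at $t^*$ by \eqref{face}
and \eqref{margin}. So $E_J$ decreases on an interval ending at $t^*$. This is
impossible, because $E_J<0$ before $t^*$ and $E_J(t^*)=0$.

Thus $e(t_1)\in\Omega(r(t_1))$, and $\|e(t_1)\|\le\bar\nu r(t_1)$. Letting $r_0$
decrease to $\Sigma(\|e(s)\|)$ gives \eqref{est} with $\alpha=\bar\nu\Sigma$.
\end{Proof}

\begin{Remark}
Maximum-type and set-valued Lyapunov functions are standard in consensus theory
\cite{Mo}. They are applied in \cite{WE} to nonlinear functions of summed
relative measurements on a fixed graph. Weighted sums of sorted states appear in
\cite{HT} for cut-balanced networks. In the variables $\xi_i$, the set
$\Omega(r)$ is a product of polymatroids \cite{Ed}. What Lemma~\ref{L3} adds is
the spacing $\epsilon_{l+1}=T(\epsilon_l)$. It lets the single strongly pulled
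agent in $J$ outweigh all the others, whatever the growth of $\kappa$.
\end{Remark}

The last lemma provides a certificate when Definition~\ref{D1} fails.

\begin{Lemma}\label{L4}
If $\{H_p\}$ is not blockwise dominant, there are a vector $x\ge0$ with
$\|x\|=1$, a number $R>1$, and diagonal matrices $D_p$ with diagonal entries in
$\{1,R\}$, such that
\begin{equation}\label{cert}
\Big(\sum_{p\in\mathcal P}D_pH_px\Big)_i<0\qquad\text{whenever }x_i>0.
\end{equation}
\end{Lemma}

\begin{Proof}
Let $\mathcal B$ be a block for which \eqref{dom} has no solution, and let
$c>\max_{p,i}h^p_{ii}$. On the unit simplex of $\R^{\mathcal B}$ define
$\mathcal T(x)_i=cx_i-\min_p(H_p[\mathcal B]x)_i$. This map is continuous, and
its values are nonnegative and nonzero. By Brouwer's theorem,
$x\mapsto\mathcal T(x)/(\one^T\mathcal T(x))$ has a fixed point $x$. So, for
some $\lambda\in\R$,
\begin{equation}\label{eig}
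\min_p(H_p[\mathcal B]x)_i=\lambda x_i,\qquad i\in\mathcal B.
\end{equation}
If $x$ had a zero entry, strong connectivity would give an edge from $j$ to $i$
in $\mathcal B$ with $x_j>0=x_i$. The left side of \eqref{eig} would then be
negative and the right side zero. Hence $x>0$. Moreover $\lambda<0$, since
otherwise a multiple of $x$ would solve \eqref{dom}.

Extend $x$ by zeros and normalize it. For $i\in\mathcal B$, let $p_i$ attain the
minimum in \eqref{eig}. Let $(D_p)_{ii}=R$ if $i\in\mathcal B$ and $p=p_i$, and
$(D_p)_{ii}=1$ otherwise. For $i\in\mathcal B$, the left side of \eqref{cert} is
at most $(R\lambda+(n_0-1)c)x_i$, which is negative for large $R$.
\end{Proof}

\section{Main Result}\label{Result}

We now return to \eqref{plant}, on which we impose one assumption.

\begin{Assumption}\label{A1}
There are $\beta\in\mathcal{KL}$ and $\gamma\in\Kinf$ such that, for every $i$,
every admissible $d$ and every continuous input $e_i$, the solutions of
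$\dot Z_i=F_i(Z_i,e_i,d(t))$ satisfy
\begin{equation}\label{iss}
\|Z_i(t)\|\le\max\big\{\beta(\|Z_i(s)\|,t-s),\ \gamma(\|e_i\|_{[s,t]})\big\},
\qquad s\le t.
\end{equation}
\end{Assumption}

We call the plant \emph{regular} if Assumption~\ref{A1} holds with
$\gamma(s)=O(s)$ as $s\to0^+$ and the functions $G_i$ are $C^1$.

\begin{Remark}\label{Rreg}
Every plant covered by \cite[Theorem 3.1]{LH} is regular. There the $G_i$ are
smooth, and there are functions $V_i$ with
$\check\alpha_{1i}(\|Z_i\|)\le V_i\le\check\alpha_{2i}(\|Z_i\|)$ and
$\dot V_i\le-\lambda_2V_i+\pi_i(e_i)$. Here $\lambda_2>0$,
$\check\alpha_{1i},\check\alpha_{2i}\in\Kinf$, $s^2=O(\check\alpha_{1i}(s))$ as
$s\to0^+$, and $\pi_i$ is smooth and positive definite. Integration gives
\eqref{iss} with any $\gamma\in\Kinf$ such that
$\gamma(s)\ge\check\alpha_{1i}^{-1}(2\lambda_2^{-1}\max_{|y|\le s}\pi_i(y))$ for
all $i$. Since $\pi_i(y)=O(y^2)$, we can take $\gamma(s)=O(s)$.
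\end{Remark}

\begin{Theorem}\label{T1}
Let Assumption~\ref{A1} hold, and let $H_1,\dots,H_{n_0}$ be $\mathcal M$
matrices.

(i) For every $N_0\ge1$ there are $\kappa_0\in\mathcal F$ and $c_1>0$ such that,
for every $\tau_d>0$, the law
\begin{equation}\label{law1}
\bar u_i=-\kappa_0(e_{vi})-\frac{c_1}{\tau_d}\,e_{vi},\qquad i=1,\dots,N,
\end{equation}
solves Problem~\ref{P1} over $S_{ave}[\tau_d,N_0]$.

(ii) If $\{H_p\}$ is blockwise dominant, there is $\kappa_0\in\mathcal F$ such
that the law
\begin{equation}\label{law2}
\bar u_i=-\kappa_0(e_{vi}),\qquad i=1,\dots,N,
\end{equation}
solves Problem~\ref{P1} over $S_{all}$.

If the plant is regular, then in both parts one can take $\kappa_0(s)=\rho(s)s$
with $\rho$ smooth and positive.
\end{Theorem}

\begin{Proof}
We combine the estimates of Section~\ref{Preliminary} with the gain assignment
and small-gain method of \cite{JTP}. Let $C$ be the constant of Lemma~\ref{L2}
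in case (i), and that of Lemma~\ref{L3} in case (ii). Define the $\Kinf$
functions
\begin{gather*}
\omega(s)=s+\max\{|G_i(Z_i,e_i,d)|:\ \|Z_i\|\le s,\ |e_i|\le s,\
d\in\mathbb D,\ 1\le i\le N\},\\
\chi(s)=\max\{s,\gamma(2s)\},\qquad \psi(s)=C\omega(\chi(2Cs)).
\end{gather*}
By Lemma~\ref{L1}(i), choose $\kappa_0\in\mathcal F$ with $\kappa_0(1)\ge C$ and
$\kappa_0\ge\psi$ on $[0,\infty)$. For a regular plant, $\omega$, $\chi$ and
$\psi$ are $O(s)$ at zero, so $\kappa_0$ can be given the stated smooth form.

In case (i) let $c_1=C$ and $\kappa(s)=\kappa_0(s)+Cs/\tau_d$. In case (ii) let
$\kappa=\kappa_0$. Then $\kappa$ meets the hypothesis of the corresponding
lemma, and for all $a\ge0$,
\begin{equation}\label{half}
C\kappa^{-1}\big(C\omega(\chi(a))\big)\le a/2,\qquad
\chi^{-1}(\gamma(a))\le a/2.
\end{equation}

Along a maximal closed-loop solution let $U=\max\{\|e\|,\chi^{-1}(\|Z\|)\}$, so
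that $U\le\|x_c\|\le\chi(U)$. The output $e$ solves \eqref{net} with
$\delta_i=G_i(Z_i,e_i,d)$, and $\|\delta\|\le\omega(\chi(U))$. From \eqref{est},
\eqref{iss} and \eqref{half}, for all $s\le t$ in the interval of existence,
\begin{equation}\label{sg}
U(t)\le\max\Big\{\hat\beta(U(s),t-s),\ \tfrac12\|U\|_{[s,t]}\Big\},
\end{equation}
where $\hat\beta(a,t)=\max\{\alpha(a)\exp(-t),\chi^{-1}(\beta(\chi(a),t))\}$.
This $\mathcal{KL}$ function does not depend on $d$, $b_i$, $\sigma$ or the
solution.

Set $s=0$ in \eqref{sg} and take the supremum over $[0,t]$. This gives
$\|U\|_{[0,t]}\le\hat\beta(U(0),0)$. So the solution is bounded, it exists on
$[0,\infty)$, and the bound in Problem~\ref{P1} holds with
$\alpha_c(a)=\chi(\hat\beta(a,0))$.

For $a>0$ choose $t_a$ with $\hat\beta(a,t_a)\le a/2$. By \eqref{sg}, if
$U\le a$ on $[s,\infty)$, then $U\le a/2$ on $[s+t_a,\infty)$. Repeating this
argument shows that $U(t)\to0$ with the required uniformity.
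\end{Proof}

We next show that neither the order $1/\tau_d$ in (i) nor the hypothesis of (ii)
can be improved for $C^1$ laws. It is enough to use the regular plant
\begin{equation}\label{test}
\dot Z_i=-Z_i,\qquad \dot e_i=e_i+b_i(t)\bar u_i,\qquad i=1,\dots,N.
\end{equation}

\begin{Theorem}\label{T2}
Suppose that $\{H_p\}$ is not blockwise dominant, and let $x$, $R$ and $D_p$ be
as in Lemma~\ref{L4}. Consider \eqref{test} in either of two settings:

(a) the matrices are $H_p$, and the gains $b_i(t)$ range over $[1,R]$;

(b) the matrices are $D_pH_p$, and $b_i\equiv1$.

\noindent There is $c_2>0$ such that, for every $\tau_d>0$, every $C^1$ law
\eqref{law} solving Problem~\ref{P1} over $S_{ave}[\tau_d,1]$ satisfies
\[
\max_i|k_i'(0)|>c_2/\tau_d.
\]
In particular, no $C^1$ law solves the problem over $S_{all}$.
\end{Theorem}

\begin{Proof}
Let $A_p=D_pH_p$, $K_i=-k_i'(0)$ and $K=\diag(K_1,\dots,K_N)$. In setting (a)
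choose $b_i(t)=(D_{\sigma(t)})_{ii}$. In both settings, $e$ then follows in mode
$p$ a $C^1$ vector field whose Jacobian at the origin is $I-KA_p$.

We first show that all $K_i$ are positive. The origin is stable for
$\sigma\equiv1$, so every eigenvalue of $KA_1$ has real part at least $1$. Thus
$K$ is invertible and $-KA_1$ is Hurwitz. Let $X$ be positive diagonal with
$XA_1+A_1^TX$ positive definite. Since
\[
(XK^{-1})(KA_1)+(KA_1)^T(XK^{-1})=XA_1+A_1^TX,
\]
Lyapunov's theorem shows that $XK^{-1}$ is positive definite. Hence $K_i>0$.

Now let $\sigma$ run periodically through $1,\dots,n_0$, spending time $\tau_d$
in each mode. This signal belongs to $S_{ave}[\tau_d,1]$. The Jacobian at the
origin of the period map of $e$ is $\exp(n_0\tau_d)\Pi$, where
\[
\Pi=\exp(-\tau_dKA_{n_0})\cdots\exp(-\tau_dKA_1).
\]
The entries of $\Pi$ are nonnegative, because the off-diagonal entries of each
$-KA_p$ are. Put
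\[
\bar A=n_0\max_p\|A_p\|,\qquad
\vartheta=\min_{i:\,x_i>0}\Big(-\sum_pA_px\Big)_i>0,\qquad
c_2=\min\{1/\bar A,\ \vartheta/\bar A^2\}.
\]

Suppose that $\tau_d\|K\|\le c_2$, so that $z=\tau_d\|K\|\bar A\le1$. Expand
$\Pi x$ in powers of $\tau_d$. Every nonconstant term has $K$ as its leftmost
factor. So the terms of degree $j\ge1$ contribute at most $(K_i/\|K\|)z^j/j!$ in
absolute value to entry $i$. Since $\sum_{j\ge2}z^j/j!\le z^2$, for $x_i>0$ we
obtain
\[
(\Pi x)_i\ge x_i+\tau_dK_i\vartheta-\frac{K_i}{\|K\|}z^2
=x_i+\tau_dK_i\big(\vartheta-\tau_d\|K\|\bar A^2\big)\ge x_i.
\]
For $x_i=0$ we have $(\Pi x)_i\ge0=x_i$. Hence $\Pi^jx\ge x$ for all $j$, and
the spectral radius of $\Pi$ is at least $1$. The Jacobian of the period map
therefore has spectral radius greater than $1$. So the origin is unstable, a
contradiction.
\end{Proof}

\begin{Corollary}\label{C1}
For a finite family $\{H_p\}$ of $\mathcal M$ matrices, the following are
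equivalent.
\begin{enumerate}
\item The family is blockwise dominant.
\item For every regular plant and all bounds $0<b_m\le b_M$ on the time-varying
gains, some $C^1$ law \eqref{law} solves Problem~\ref{P1} over $S_{all}$.
\item For every regular plant with constant gains and all positive diagonal
matrices $D_p$, some $C^1$ law \eqref{law} solves Problem~\ref{P1} over
$S_{all}$ with $D_pH_p$ in place of $H_p$.
\end{enumerate}
\end{Corollary}

\begin{Proof}
Rescaling rows changes neither the blocks nor condition \eqref{dom}. So 1
implies 2 and 3 by Theorem~\ref{T1}(ii). If 1 fails, then 2 and 3 fail by
Theorem~\ref{T2}.
\end{Proof}

\begin{Remark}
Stability of a switched positive system under all mode-dependent diagonal
scalings is called D-stability. It is studied in \cite{MBS,BMW} through
conditions on a common positive vector. Definition~\ref{D1}, Lemma~\ref{L4} and
the use of an unstable average of the modes follow that line of thought. Those
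papers analyze given positive systems. Here the agents are uncertain and need
not be monotone, and the feedback has to be designed against nonlinearities of
arbitrary growth.
\end{Remark}

\begin{Remark}\label{Rsing}
Singular modes cannot be allowed in Theorem~\ref{T1}, even for short times.
Suppose $H_px=0$ with $x\ne0$. Take $G_i=e_i^2/x_i$ if $x_i\ne0$, and $G_i=0$
otherwise. In mode $p$, every law \eqref{law} admits the solution $e(t)=y(t)x$
with $\dot y=y^2$, along which all virtual outputs vanish. If $y(0)$ is large,
this solution escapes to infinity before the first switch.
\end{Remark}

\begin{Example}\label{E1}
Let $H_1=\left[\begin{smallmatrix}1&-a\\0&1\end{smallmatrix}\right]$ and
$H_2=H_1^T$, with $a>0$. There is one block, and \eqref{dom} requires
$\nu_1\ge a\nu_2$ and $\nu_2\ge a\nu_1$. So the family is blockwise dominant
exactly when $a\le1$. The boundary case $a=1$ describes switching between the
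chains $0\to2\to1$ and $0\to1\to2$. No vector makes both inequalities strict in
that case, but Theorem~\ref{T1}(ii) applies. For $a>1$, Theorem~\ref{T2}
applies. For $a>2$, \eqref{cert} holds with $x=\one$ and $D_1=D_2=I$. Then $C^1$
laws for \eqref{test} need a slope of order $1/\tau_d$ even with $b_i\equiv1$
and without any rescaling.
\end{Example}

\begin{Example}
The example in \cite{LH} consists of three Lorenz agents
\begin{gather*}
\dot z_{1i}=-L_{1i}z_{1i}+L_{1i}e_i,\qquad
\dot z_{2i}=L_{2i}z_{2i}+z_{1i}e_i,\\
\dot e_i=L_{3i}z_{1i}-e_i-z_{1i}z_{2i}+\bar u_i,
\end{gather*}
whose uncertain parameters satisfy $L_{1i}\ge2.8$, $L_{2i}\le-3$ and
$0<L_{3i}\le1.8$. The matrices are
\[
H_1=\begin{bmatrix}2&0&-1\\-1&1&0\\-1&0&2\end{bmatrix},\qquad
H_2=\begin{bmatrix}1&0&0\\0&2&-1\\-1&-1&2\end{bmatrix},
\]
and the law $\bar u_i=-12(e_{vi}^4+1)e_{vi}$ is given there for $\tau_d>2.72$.
The row sums are nonnegative, so Theorem~\ref{T1}(ii) provides a smooth law that
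needs no dwell time.

In this example the original law already has that property. The vector
$\nu=\col(2,3,3)$ satisfies $H_p\nu\ge\one$ for $p=1,2$. Let
\[
U=\max_i\max\Big\{\frac{|e_i|}{\nu_i},\ \frac{|z_{1i}|}{3.1},\
\sqrt{\frac{|z_{2i}|}{3.2}}\Big\},
\]
and suppose $U>0$. If $|z_{1i}|=3.1U$, then $\frac d{dt}|z_{1i}|\le-0.28U$. If
$|z_{2i}|=3.2U^2$, then $\frac d{dt}|z_{2i}|\le-0.3U^2$. If $|e_i|=\nu_iU$, then
$\sgn(e_i)e_{vi}\ge U$ as in \eqref{maxrow}, and
\[
\tfrac d{dt}|e_i|\le8.58U+9.92U^3-12U-12U^5\le-U.
\]
Hence $\dot U\le-0.04U$ almost everywhere, for every $\sigma\in S_{all}$.
\end{Example}

\section{An Application}\label{Application}

Several approaches to cooperative control over switching networks are available.
ISS estimates for integrator agents under joint connectivity are given in
\cite{SHJ}. Relative output feedback is used in \cite{CMI,Wen} for agents with
Lipschitz-type nonlinearities, under dwell time conditions. Linear agents with a
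limited degree of instability are treated over jointly connected undirected
networks in \cite{CLH}. The distributed observer designs of \cite{LH17,Hu24}
allow both joint connectivity and nonlinearities that are not globally
Lipschitz, but each agent measures its own state and exchanges observer states
with its neighbors. Here, as in \cite{LH15a,LH}, an agent has only a sum of
relative outputs. Remark~\ref{Rsing} explains why we require connectivity at
each instant.

The followers and the leader are
\begin{equation}\label{reg}
\begin{aligned}
\dot z_i&=f_i(z_i,y_i,v,w),&\quad \dot y_i&=b_i(w)u_i+g_i(z_i,y_i,v,w),\\
\dot v&=Sv,& y_0&=q(v,w),
\end{aligned}
\end{equation}
with scalar errors $e_i=y_i-y_0$, $i=1,\dots,N$. All functions are smooth, and
$f_i(0,0,0,w)$, $g_i(0,0,0,w)$ and $q(0,w)$ vanish. The signal $v(t)$ and the
constant parameter $w$ lie in known compact sets $\mathbb V$ and $\mathbb W$.

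Let $\bar{\mathcal G}_p$, $p\in\mathcal P$, be the list of \emph{all} digraphs
without self-loops on $\{0,1,\dots,N\}$ in which every node can be reached from
node $0$. Let $\bar a^p_{ij}=1$ if $\bar{\mathcal G}_p$ has an edge from $j$ to
$i$, and $\bar a^p_{ij}=0$ otherwise. Follower $i$ measures
\[
e_{vi}=\sum_{j=0}^N\bar a^{\sigma(t)}_{ij}(y_i-y_j)=(H_{\sigma(t)}e)_i,
\]
where $h^p_{ii}=\sum_{j=0}^N\bar a^p_{ij}$ and $h^p_{ij}=-\bar a^p_{ij}$ for
$j\ne i$.

\begin{Problem}\label{P2}
Find for each follower a dynamic controller driven by $e_{vi}$ alone, such that
the following holds for all $\sigma\in S_{all}$, $v(t)\in\mathbb V$,
$w\in\mathbb W$ and all initial states. Every maximal closed-loop solution is
defined and bounded on $[0,\infty)$, and $e(t)\to0$.
\end{Problem}

The next assumption collects the standing hypotheses of \cite[Section 4]{LH},
with the sign of $b_i$ normalized.

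\begin{Assumption}\label{A2}
The eigenvalues of $S$ are semisimple and lie on the imaginary axis, and
$b_i(w)>0$ for all $w$. There are smooth functions $\mathbf z_i(v,w)$ with
$\mathbf z_i(0,w)=0$ and
$\frac{\partial\mathbf z_i}{\partial v}Sv=f_i(\mathbf z_i,q,v,w)$. The functions
$b_i^{-1}\big(\frac{\partial q}{\partial v}Sv-g_i(\mathbf z_i,q,v,w)\big)$ are
polynomials in $v$ with coefficients depending on $w$.
\end{Assumption}

We use the internal model reduction of \cite{LH15a}, restated in
\cite[Section 4]{LH}, which does not involve the network. Under
Assumption~\ref{A2}, there are controllable pairs $(M_i,Q_i)$ with $M_i$
Hurwitz, row vectors $\Psi_i$ and smooth functions $\Theta_i(v,w)$ with the
following property. If $\dot\eta_i=M_i\eta_i+Q_iu_i$ and
\[
\bar z_i=z_i-\mathbf z_i,\qquad
\tilde\eta_i=\eta_i-\Theta_i-Q_ib_i^{-1}e_i,\qquad
\bar u_i=u_i-\Psi_i\eta_i,\qquad d=(v,w),
\]
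then
\begin{equation}\label{aug}
\begin{split}
\dot{\bar z}_i&=\bar f_i(\bar z_i,e_i,d),\\
\dot{\tilde\eta}_i&=M_i\tilde\eta_i+M_iQ_ib_i^{-1}e_i
-Q_ib_i^{-1}\bar g_i(\bar z_i,e_i,d),\\
\dot e_i&=\bar g_i(\bar z_i,e_i,d)+b_i\Psi_i\tilde\eta_i+\Psi_iQ_ie_i
+b_i\bar u_i.
\end{split}
\end{equation}
Here $\bar f_i=f_i(\bar z_i+\mathbf z_i,e_i+q,v,w)-f_i(\mathbf z_i,q,v,w)$, and
$\bar g_i$ is defined from $g_i$ in the same way.

\begin{Assumption}\label{A3}
The systems $\dot{\bar z}_i=\bar f_i(\bar z_i,e_i,d(t))$ satisfy
Assumption~\ref{A1} with $\mathbb D=\mathbb V\times\mathbb W$ and with some
functions $\bar\beta,\bar\gamma$ in place of $\beta,\gamma$.
\end{Assumption}

By the argument of Remark~\ref{Rreg}, the exponential ISS hypothesis of
\cite[Section 4]{LH} implies Assumption~\ref{A3} with $\bar\gamma(s)=O(s)$.

\begin{Lemma}\label{L5}
Under Assumptions~\ref{A2} and \ref{A3}, system \eqref{aug} with
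$Z_i=\col(\bar z_i,\tilde\eta_i)$ has the form \eqref{plant} and satisfies
Assumption~\ref{A1}. It is regular if $\bar\gamma(s)=O(s)$ as $s\to0^+$.
\end{Lemma}

\begin{Proof}
The right sides of \eqref{aug} are smooth and vanish at
$(Z_i,e_i,\bar u_i)=0$. The bounds $b_m,b_M$ exist because $\mathbb W$ is
compact. The norm of the forcing term in the $\tilde\eta_i$ equation is at most
$\bar\omega(\max\{\|\bar z_i\|,|e_i|\})$, for some $\bar\omega\in\Kinf$ with
$\bar\omega(s)=O(s)$ at zero. Choose $c,\lambda>0$ with
$\|\exp(M_it)\|\le c\exp(-\lambda t)$ for $t\ge0$. With $a=\|e_i\|_{[s,t]}$,
variation of constants gives
\begin{align*}
\|\tilde\eta_i(t)\|\le{}&c\exp(-\lambda(t-s))\|\tilde\eta_i(s)\|
+c\int_s^t\exp(-\lambda(t-t'))\,
\bar\omega\big(\bar\beta(\|\bar z_i(s)\|,t'-s)\big)\,dt'\\
&+\frac c\lambda\,\bar\omega(\max\{\bar\gamma(a),a\}).
\end{align*}
Splitting the integral at $(s+t)/2$ bounds the first two terms by a
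$\mathcal{KL}$ function of $(\|Z_i(s)\|,t-s)$. The last term is a $\Kinf$
function of $a$, and it is $O(a)$ if $\bar\gamma$ is. Together with
Assumption~\ref{A3}, this gives \eqref{iss}.
\end{Proof}

\begin{Theorem}\label{T3}
Under Assumptions~\ref{A2} and \ref{A3}, there is $\kappa_0\in\mathcal F$ such
that the controller
\[
u_i=-\kappa_0(e_{vi})+\Psi_i\eta_i,\qquad \dot\eta_i=M_i\eta_i+Q_iu_i,\qquad
i=1,\dots,N,
\]
solves Problem~\ref{P2}. It depends on the network only through $N$. It can be
chosen smooth if $\bar\gamma(s)=O(s)$ as $s\to0^+$.
\end{Theorem}

\begin{Proof}
The list of digraphs is finite and determined by $N$. In each of them every node
is reachable from node $0$, so each $H_p$ is an $\mathcal M$ matrix
\cite[Lemma 4]{HH}. Since $(H_p\one)_i=\bar a^p_{i0}\ge0$, the family is
blockwise dominant by Remark~\ref{Rrow}. By Lemma~\ref{L5} and
Theorem~\ref{T1}(ii), there is $\kappa_0$, smooth in the regular case, such that
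$\bar u_i=-\kappa_0(e_{vi})$ stabilizes \eqref{aug} over $S_{all}$. Thus
$\bar z_i$, $\tilde\eta_i$ and $e_i$ are bounded and tend to zero. The functions
$\mathbf z_i$, $\Theta_i$, $q$ and $b_i^{-1}$ are bounded on
$\mathbb V\times\mathbb W$, so $z_i$, $y_i$ and $\eta_i$ are bounded too.
\end{Proof}

\begin{Remark}
A static law that serves all rooted digraphs must have a large gain. For this
family we may take $\nu=2\cdot\one$ in Lemma~\ref{L3}, which gives
$C=\exp(O(N\log N))$ for fixed $b_m,b_M$. For the plant \eqref{test}, the proof
of Theorem~\ref{T1} with $\gamma(s)=s/2$ then allows $\kappa_0(s)=2C^2s$.

The order of this exponent is optimal, even without switching. Let follower $i$
have edges from $i-1$ and from all $j>i$, and put $x=H^{-1}\one$ and $x_0=0$.
Then $x_i-x_{i-1}=1+\sum_{j>i}(x_j-x_i)$. Downward induction gives
$x_i-x_{i-1}\ge(N-i)!$, so $x\ge(N-1)!\,\one$. Consider a stabilizing $C^1$ law
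for \eqref{test} with $b_i\equiv1$. As in the proof of Theorem~\ref{T2}, all
$K_i$ are positive, so $I-KH$ has nonnegative off-diagonal entries. If
$\|K\|<(N-1)!$, then $(I-KH)x=x-K\one>0$, and $I-KH$ has a positive eigenvalue.
Hence $\|K\|\ge(N-1)!$.
\end{Remark}

\section{Conclusion}

For agents with unity relative degree, known control directions and ISS internal
dynamics, the average dwell time in cooperative global robust stabilization can
be prescribed freely. It can be dropped for blockwise dominant families of
$\mathcal M$ matrices, and hence in output regulation over digraphs rooted at
the leader. For $C^1$ static laws, blockwise dominance is also necessary once
the input gains may vary in time or the rows of each mode may be rescaled. We
have not determined the exact condition for a single fixed family with constant
gains, nor for nonsmooth or dynamic laws.

\begin{thebibliography}{99}

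\bibitem{BMW} V. S. Bokharaie, O. Mason and F. Wirth (2010). On the D-stability
of linear and nonlinear positive switched systems. {\em Proceedings of the 19th
International Symposium on Mathematical Theory of Networks and Systems}.

\bibitem{CMI} G. Casadei, L. Marconi and A. Isidori (2014). About
synchronization of homogeneous nonlinear agents over switching networks.
arXiv:1409.4234.

\bibitem{CLH} Y. Chen, T. Liu and J. Huang (2026). Leader-following consensus
over jointly connected switching networks is achievable for exponentially
unstable linear systems. arXiv:2602.07975.

\bibitem{DH} Y. Dong and J. Huang (2014). Cooperative global robust output
regulation for nonlinear multi-agent systems in output feedback form.
{\em Journal of Dynamic Systems, Measurement, and Control}, 136(3), 031001.

\bibitem{Ed} J. Edmonds (1970). Submodular functions, matroids, and certain
polyhedra. In {\em Combinatorial Structures and Their Applications}, Gordon and
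Breach, 69--87.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis (2013). Convergence of
type-symmetric and cut-balanced consensus seeking systems. {\em IEEE
Transactions on Automatic Control}, 58(1), 214--218.

\bibitem{HM} J. P. Hespanha and A. S. Morse (1999). Stability of switched
systems with average dwell-time. {\em Proceedings of the 38th IEEE Conference on
Decision and Control}, 2655--2660.

\bibitem{HJ} R. A. Horn and C. R. Johnson (1991). {\em Topics in Matrix
Analysis}. Cambridge University Press.

\bibitem{HH} J. Hu and Y. Hong (2007). Leader-following coordination of
multi-agent systems with coupling time delays. {\em Physica A}, 374(2),
853--863.

\bibitem{Hu24} J. Huang (2024). Adaptive output synchronization for a class of
uncertain nonlinear multi-agent systems over switching networks.
arXiv:2411.00455.

\bibitem{JTP} Z.-P. Jiang, A. R. Teel and L. Praly (1994). Small-gain theorem
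for ISS systems and applications. {\em Mathematics of Control, Signals, and
Systems}, 7(2), 95--120.

\bibitem{LH15a} W. Liu and J. Huang (2015). Cooperative global robust output
regulation for a class of nonlinear multi-agent systems with switching network.
{\em IEEE Transactions on Automatic Control}, 60(7), 1963--1968.

\bibitem{LH} W. Liu and J. Huang (2015). Cooperative global robust stabilization
for a class of nonlinear multi-agent systems and its application.
arXiv:1508.04505.

\bibitem{LH17} W. Liu and J. Huang (2017). Adaptive leader-following consensus
for a class of higher-order nonlinear multi-agent systems with directed
switching networks. {\em Automatica}, 79, 84--92.

\bibitem{MBS} O. Mason, V. S. Bokharaie and R. Shorten (2009). Stability and
D-stability for switched positive systems. In {\em Positive Systems}, Lecture
Notes in Control and Information Sciences 389, Springer, 101--109.

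\bibitem{Mo} L. Moreau (2005). Stability of multiagent systems with
time-dependent communication links. {\em IEEE Transactions on Automatic
Control}, 50(2), 169--182.

\bibitem{SHJ} G. Shi, Y. Hong and K. H. Johansson (2011). Connectivity and set
tracking of multi-agent systems guided by multiple moving leaders.
arXiv:1112.1335.

\bibitem{WE} J. Wei, A. R. F. Everts, M. K. Camlibel and A. J. van der Schaft
(2015). Consensus problems with arbitrary sign-preserving nonlinearities.
arXiv:1508.02080.

\bibitem{Wen} G. Wen, W. Yu, Y. Xia, X. Yu and J. Hu (2017). Distributed
tracking of nonlinear multiagent systems under directed switching topology: An
observer-based protocol. {\em IEEE Transactions on Systems, Man, and
Cybernetics: Systems}, 47(5), 869--881.

\end{thebibliography}
\end{document}
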